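# IRIS: Reducing Nonlinear Filtering to Denoising with a Stationary Generative Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative filters such as DAISI reuse one pre-trained model of the invariant measure at every assimilation step, but their ensembles are not posterior samples. We prove that no memberwise analysis step can repair this, and introduce IRIS, which instead forecasts the latent variable of the generative model. For deterministic, detectable systems built from analytic circuits, IRIS turns past observations into the current state plus white Gaussian noise, up to total variation error $\delta$. The observation noise need only be polylogarithmically small in the dimension, the horizon and $1/\delta$. The unconditional sampler then returns an ensemble that is exchangeable with the truth up to $\delta$, for an arbitrary, possibly singular, invariant measure. With linear guidance alone, each member is a draw from the nonlinear Bayesian filter for a window of slightly perturbed data. For energy-conserving quadratic dynamics, an exact identity gives such a latent from a single SDE, uniformly in time and from any initialization. Under full observation it does so at every noise level.

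## 1. Introduction

Data assimilation (DA) reconstructs the state $x_n\in\mathbb R^d$ of a dynamical system from incomplete, noisy observations $y_{0:n}$. Its ideal output is the *filtering distribution* $\pi_n=p(x_n\mid y_{0:n})$. In geophysical applications, two obstacles stand in the way. The state is high-dimensional, so importance weights collapse (Bengtsson et al., 2008). It also lies on a chaotic attractor whose invariant measure is typically singular, so $\pi_n$ need not be close to a Gaussian, however accurate the observations are.

Generative models can represent such measures. DAISI (Andrae et al., 2026) learns the invariant measure $\mathbb P_\infty$ once, inverts each forecast to a latent variable, and regenerates it under guidance. Its authors show that the result is biased and leave a principled correction open. Later methods learn priors over windows of states, and their guarantees assume exact conditional sampling for the given observation operator (Section 3.4). The original question remains: can a generative model of single snapshots be turned into a Bayesian filter?

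Such a model is trained to solve one inverse problem, namely the removal of white Gaussian noise. It would therefore be enough to manufacture, from past data, a copy of the *unknown current state* corrupted by exactly that noise. An extended Kalman filter (EKF) does not achieve this. At noise level $\sigma$ it makes errors of order $\sigma^2$ per coordinate, and these are detectable once $\sigma^2d\gg1$. We show that the copy can be manufactured as soon as $\sigma\log^{3/2}d$ is small. The idea is to simulate a noisy measurement of the Taylor remainder that linearization neglects.

### 1.1. Contributions

We present IRIS (**I**maginary-noise **R**emainders for **I**nterpolant **S**ampling), a polynomial-time reduction from filtering to sampling with a stationary prior. It uses no importance weights and no retraining. We establish:

1. **Exact latents.** Under partial and nonlinear observations, the latent has the law that the generative model saw in training, jointly with the truth and up to exponentially small error (Theorem 3.3).
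2. **Nonlinear posteriors from linear guidance.** Members are drawn from the Bayesian filter for a window of data with slightly inflated noise. Decisions are as good as that filter's for every bounded loss (Theorem 3.4).
3. **A latent equation for fluids.** Energy-conserving quadratic vector fields, and no others, admit a second-order equation for the noised state. This yields a global, time-uniform guarantee (Proposition 3.5 and Theorem 3.6).
4. **An obstruction for memberwise updates.** No tuning of DAISI, and no other memberwise analysis step, reproduces Bayes' rule unless the past is uninformative about the next observation (Proposition 3.2).

## 2. Preliminaries

### 2.1. Data Assimilation

We consider the model
$$x_{n+1}=\mathcal F(x_n),\qquad y_n=\mathcal H(x_n)+\sigma\nu_n,\qquad n\ge0,\tag{1}$$
with independent standard Gaussian vectors $\nu_n$. The state lies in a set $\mathcal X\subset\mathbb R^d$ with $\mathcal F(\mathcal X)\subset\mathcal X$. We take $x_0\sim\mathbb P_\infty$, where $\mathbb P_\infty$ is **any** invariant probability measure on $\mathcal X$. The filter also receives an initial datum $w_0\sim\mathcal N(x_0,\sigma^2I)$ with independent noise.

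Two laws are *within $\delta$* if their total variation distance is at most $\delta$. We write $\mathrm D$ for Jacobians, $\|\cdot\|$ for the spectral norm, $\phi$ for the standard normal density, and $\xi$ for fresh standard Gaussian noise.

Fix $\Lambda\ge2$. A *circuit* of depth $\ell$ and width $\bar d$ is a map
$$G=g_\ell\circ W_\ell\circ\cdots\circ g_1\circ W_1$$
in which all dimensions are at most $\bar d$, and:

- each $W_k$ is affine, and its linear part $U_k$ has $\ell^2$ and $\ell^\infty$ operator norms at most $\Lambda$;
- each $g_k$ acts coordinatewise, by scalar activations that are real on $\mathbb R$ and holomorphic on $\{|\mathrm{Im}\,\zeta|<1/\Lambda\}$;
- each activation $g$ satisfies $|g'|,|g''|\le\Lambda$ on the open disc of radius $1/\Lambda$ about every value its input takes for $x\in\mathcal X$.

Activations may differ between coordinates. Identities and squares are allowed, so products and explicit Runge–Kutta steps of polynomial models are circuits.

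**Assumption 2.1.** $\mathcal F$ and $\mathcal H$ are circuits of depth $\ell$ and width $\bar d$.

**Assumption 2.2 (Detectability).** There are $\Gamma\ge1$ and $\gamma\in[0,1)$ such that every orbit in $\mathcal X$ admits matrices $K_n^\circ$ with $\|K_n^\circ\|\le\Gamma$ and
$$\|\Theta_{n-1}\cdots\Theta_k\|\le\Gamma\gamma^{\,n-k}\quad(n>k),\qquad\Theta_n:=\mathrm D\mathcal F(x_n)-K_n^\circ\,\mathrm D\mathcal H(x_n).$$

The algorithm does not need to know $K_n^\circ$. We assume no mixing, and no regularity of $\mathbb P_\infty$.

### 2.2. Stochastic Interpolants as Denoisers

Consider the interpolant $z_t=(1-t)\xi+tx$ with $x\sim\mathbb P_\infty$ and drift $b(t,z)=\mathbb E[\dot z_t\mid z_t=z]$ (Albergo et al., 2023). Among its generative SDEs, the equation
$$\mathrm dz_t=\big(2b(t,z_t)-z_t/t\big)\,\mathrm dt+\sqrt{2(1-t)/t}\;\mathrm dW_t\tag{2}$$
is the time reversal of the Markov noising process (Song et al., 2021). Start it at time $t_{\min}=1/(1+s)$ from the point $t_{\min}w$. At $t=1$ it returns a draw from the denoising posterior
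$$\mathbb P_\infty^{w}(\mathrm dx)\propto e^{-|w-x|^2/2s^2}\,\mathbb P_\infty(\mathrm dx).\tag{3}$$
Exact guidance multiplies (3) by a further likelihood.

We call an ensemble $\hat x^{(1)},\dots,\hat x^{(J)}$ *$\delta$-calibrated given $T$* if the joint law of $(T,x_n,\hat x^{(1)},\dots,\hat x^{(J)})$ is within $\delta$ of a law under which the $J+1$ states are i.i.d. given $T$. In particular, the rank histogram of every statistic of the full state is then within $\delta$ of uniform, with ties broken at random.

### 2.3. Gaussian Readings

A *reading* of an unknown vector $x$ at *level* $r$ is a draw from $\mathcal N(x,r^2I)$. Given $w\sim\mathcal N(x,P)$ with $P$ known, the following standard operations require no knowledge of $x$.

- **Topping up.** If $P\preceq r^2I$, adding $\mathcal N(0,r^2I-P)$ gives a reading at level $r$.
- **Uneven splitting.** For $\zeta\sim\mathcal N(0,P)$, the vectors $w+\sqrt\eta\,\zeta$ and $w-\zeta/\sqrt\eta$ are independent, with covariances $(1+\eta)P$ and $(1+1/\eta)P$.
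- **Even splitting.** If $P=r^2I$, the vectors $w+\sqrt k\,r(\xi_i-\bar\xi)$, $i=1,\dots,k$, are independent readings at level $\sqrt k\,r$. Here $\bar\xi$ is the mean of the $\xi_i$.

## 3. Method

For a known *anchor* $a$, write
$$\mathcal R_G(x;a)=G(x)-G(a)-\mathrm DG(a)(x-a).$$
A reading of this remainder would make linearization exact. Such a reading can be produced from a much noisier reading of $x$.

Consider first a small holomorphic function $\psi$ and a scalar $w\sim\mathcal N(u,r^2)$. We add *imaginary* noise of the same size and compute
$$\psi(w+\mathrm ir\xi)=\alpha+\mathrm i\tau\omega,\qquad\text{output }\ \alpha+\tau V,\qquad p(V)\propto\phi(V)\cos(\omega V)\,\mathbf 1_{|V|\le R}.\tag{4}$$
By the mean value property, the output is exponentially close in law to $\mathcal N(\psi(u),\tau^2)$. Applying (4) at every activation gives the following lemma, proved in Appendix A.

**Lemma 3.1.** *Let $G$ be a circuit of depth $\ell$ and width $\bar d$, let $R\ge2$, and suppose $\Lambda^{11\ell}R^3r^2\le\tau\le r$. There is a randomized procedure $\mathrm{Rem}(G,a,c)$ with the following property. If $x\in\mathcal X$, $\|a-x\|_\infty\le Rr$ and $c\sim\mathcal N(x,r^2I)$, then its output is within $3\ell\bar d\,e^{-R^2/2}$ of $\mathcal N(\mathcal R_G(x;a),\tau^2I)$. For such $a$ and $x$, also $\|\mathrm DG(a)-\mathrm DG(x)\|\le\Lambda^{5\ell}Rr$.*

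The output level can be quadratic in the input level. A small fraction of the available precision therefore pays for both the anchor and the remainder.

Fix a horizon $N$, a tolerance $\delta\in(0,1)$ and an inflation $\eta\in(0,(1-\gamma)/2]$. Set
$$s^2=\frac{4\Gamma^4\sigma^2}{1-\gamma},\qquad s_1^2=\frac{6s^2}{\eta},\qquad\tau^2=\eta\sigma^2,\qquad R^2=2\log\frac{15\,\ell\bar dN^2}{\delta}.\tag{5}$$
Every call to Rem has output level $\tau$.

**Algorithm 1: IRIS filtering**

**In:** $w_0$, $P_0=\sigma^2I$, and the observations. For $n=0,\dots,N-1$:

1. **Sample.** Top up a copy of $w_n$ from covariance $P_n$ to level $s$, giving $\bar w_n$. Draw $J$ members independently from $\mathbb P_\infty^{\bar w_n}$ using (2).
2. **Split.** Draw $\zeta\sim\mathcal N(0,P_n)$ and set $w'=w_n+\sqrt\eta\,\zeta$. Top up $w_n-\zeta/\sqrt\eta$ to level $s_1/\sqrt3$, and split it evenly into $a_n,c,c'$.
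3. **Simulate.** Set $\rho_{\mathcal F}=\mathrm{Rem}(\mathcal F,a_n,c)$ and $\rho_{\mathcal H}=\mathrm{Rem}(\mathcal H,a_n,c')$.
4. **Update.** With $A=\mathrm D\mathcal F(a_n)$, $H=\mathrm D\mathcal H(a_n)$ and $K=AP_nH^\top(HP_nH^\top+\sigma^2I)^{-1}$, set
$$w_{n+1}=\mathcal F(a_n)+A(w'-a_n)+\rho_{\mathcal F}+K\big(y_n-\mathcal H(a_n)-H(w'-a_n)-\rho_{\mathcal H}\big),\tag{6}$$
$$P_{n+1}=(1+\eta)\big[(A-KH)P_n(A-KH)^\top+\sigma^2KK^\top\big]+\eta\sigma^2I.\tag{7}$$
As a safeguard, replace $P_{n+1}$ by $s^2I$ if $P_{n+1}\not\preceq s^2I$.

The turning point $t_{\min}=1/(1+s)$ is determined by (5). The members in step 1 use observations up to time $n-1$. Theorem 3.4 gives a sharper analysis step that also uses $y_n$.

### 3.1. In what sense does IRIS sample from the filtering distribution?

We first explain why DAISI cannot be corrected by a better analysis map. For any $t_{\min}$, any noise schedule and any memberwise guidance, its analysis step is a Markov kernel $Q_{y_n}$ applied to each forecast member. In the next statement, $\hat\pi_n=p(x_n\mid y_{0:n-1})$ and there is no initial datum.

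**Proposition 3.2.** *Let $\mathcal H$ be bounded on $\mathcal X$ and let $n\ge1$. If Markov kernels $Q_y$ satisfy $\hat\pi_nQ_{y_n}=\pi_n$ almost surely, then $y_n$ is independent of $y_{0:n-1}$.*

Our positive results hold under Assumptions 2.1 and 2.2 and the condition
$$\sigma\le c_0^{\,L+1}\left(\frac{\eta}{\log(15\,\ell\bar dN^2/\delta)}\right)^{3/2}.\tag{8}$$
Here $L\ge0$ is a window length, and $c_0\in(0,1)$ depends only on $\Lambda,\ell,\Gamma,\gamma$. Equivalently, for fixed $L$ we may take $\delta=15\ell\bar dN^2\exp(-c\,\eta\,\sigma^{-2/3})$, with $c>0$ independent of dimension and horizon.

**Theorem 3.3 (Exact latents).** *Suppose (8) holds with $L=0$. For every orbit in $\mathcal X$ and every $n<N$,*
$$\big\|\mathrm{Law}(\bar w_n)-\mathcal N(x_n,s^2I)\big\|_{\mathrm{TV}}\le\delta.$$
*Consequently, for every invariant measure $\mathbb P_\infty$ and every $J$, the ensemble of Algorithm 1 is $\delta$-calibrated given $\bar w_n$.*

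The ensemble is also accurate. For bounded $\mathcal X$, the mean of $\mathbb P_\infty^{\bar w_n}$ has mean squared error at most $\mathrm{mmse}(s)+\delta\,\mathrm{diam}(\mathcal X)^2$. Here $\mathrm{mmse}(s)\le s^2d$ is the optimal denoising loss of the prior, and $s=O(\sigma)$.

**Effect of the remainder.** The simulation step cannot be dropped. Take $\mathcal F(x)_i=x_i/2+x_i^2$, $\mathcal H=0$ and $\mathcal X=\{0\}$. The coordinates of the EKF forecast $\mathcal F(w_0)$ have average $\sigma^2+O_P(\sigma/\sqrt d)$. Under any $\mathcal N(0,P)$ with $P\preceq s^2I$, this average is $O_P(\sigma/\sqrt d)$. The distance between the two laws thus tends to one when $\sigma^2d\to\infty$, which (8) permits.

**Effect of the learned prior.** Suppose a learned sampler has mean total variation error $\varepsilon_{\rm gen}$ on inputs $x+s\xi$ with $x\sim\mathbb P_\infty$. Then the ensemble is $(\delta+J\varepsilon_{\rm gen})$-calibrated. Only the error on the training distribution matters. It does not accumulate over time, because members are never fed back.

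**Effect of guidance.** Topping up to an isotropic level discards information. We recover it by linearizing the latest observations exactly. Let $m=n-L\ge0$ and $G=(\mathcal H\circ\mathcal F^k)_{k=0}^L$. Apply the Split step to $\bar w_m$, with covariance $s^2I$, to obtain $w',a,c,c'$. Compute
$$\rho=\mathrm{Rem}(G,a,c),\qquad\tilde y=y_{m:n}-G(a)+\mathrm DG(a)a-\rho,\tag{9}$$
where Rem splits its input evenly among the $L+1$ blocks of $G$. With $T=(w',a,c',\tilde y)$, draw members from
$$\mathbb P_\infty^T(\mathrm dx)\propto\exp\!\Big(-\frac{|w'-x|^2}{2(1+\eta)s^2}-\frac{|a-x|^2+|c'-x|^2}{2s_1^2}-\frac{|\tilde y-\mathrm DG(a)x|^2}{2(1+\eta)\sigma^2}\Big)\,\mathbb P_\infty(\mathrm dx),\tag{10}$$
and advance them by $\mathcal F^L$ to obtain $\hat x_n^{(1)},\dots,\hat x_n^{(J)}$.

The first two terms in (10) merge into one isotropic reading. Sampling therefore needs guidance only for a *linear Gaussian* observation of a *single* snapshot. To describe the result, define the perturbed data
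$$y'=y_{m:n}-\rho+\rho',\qquad\rho'=\mathrm{Rem}(G,a,c').$$

**Theorem 3.4 (Nonlinear posteriors from linear guidance).** *Suppose (8) holds and $L\le n<N$. Let $\mathbb Q$ be the model (1) extended by*
$$w'=x_m+\sqrt{1+\eta}\,s\,\xi,\qquad y'=y_{m:n}+\sqrt{2\eta}\,\sigma\,\xi'.$$
*Then, for every invariant measure $\mathbb P_\infty$:*

*(a) The actual law of $(x_m,y_{m:n},w',y')$ is within $\delta$ of its law under $\mathbb Q$.*

*(b) The actual law of $(\hat x_n^{(j)},w',y')$ is within $\delta$ of the law of $(x_n,w',y')$ under $\mathbb Q$.*

*(c) For every $J$, the ensemble is $\delta$-calibrated given $T$.*

*(d) Fix a loss with values in $[0,1]$. Any measurable decision rule that minimizes expected loss under $\mathcal F^L_\sharp\mathbb P_\infty^T$ has risk at most $\delta$ above the Bayes risk of the filter $\mathbb Q(x_n\mid w',y')$.*

By (a) and (b), IRIS is backward stable in the sense of numerical analysis. It perturbs the observations by white noise carrying a fraction $2\eta$ of their noise variance, and returns a draw from the fully nonlinear filter for the perturbed data. Observations before time $m$ enter through $w'$. When $m=0$, we may use $w_0$ in place of $\bar w_0$, replacing $s$ by $\sigma$ in the level of $w'$. The filter is then conditioned on the entire perturbed record.

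### 3.2. Can the latent be forecast globally and for all time?

For the equations of fluid mechanics, the latent obeys a closed equation that needs no anchor. Here and in Appendix E, $t$ denotes physical time.

We say that $f$ is of *fluid type* if $f(x)=f_0+f_1x+B(x,x)$, where $B$ is symmetric, bilinear and satisfies $x\cdot B(x,x)=0$. Write $S=\frac12(\mathrm Df+\mathrm Df^\top)$ for the strain, and $\beta=\sum_iB(e_i,e_i)$.

**Proposition 3.5.** *Let $f$ be of fluid type and let $z\sim\mathcal N(x,s^2I)$. For all $x$, all $s>0$ and all smooth $\varphi$ with bounded derivatives,*
$$f(x)\cdot\mathbb E\nabla\varphi(z)=\mathbb E\big[(f(z)-s^2\beta)\cdot\nabla\varphi(z)-s^2S(z):\nabla^2\varphi(z)\big].\tag{11}$$
*Conversely, let $f$ be any vector field on an open set $U$, and fix $s>0$. Suppose the left side of (11) equals $\mathbb E[\mathcal L\varphi(z)]$ for all $x\in U$ and $\varphi\in C_c^\infty$. If $\mathcal L$ is a second-order operator with $C^2$ coefficients that do not depend on $x$, then $f$ is of fluid type on $U$.*

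The unknown state does not appear in the operator on the right of (11). That operator has indefinite diffusion $-s^2S$, and observations supply the missing positivity.

Let $\dot x_t=f(x_t)$ remain in a compact set $\mathcal X$, and let $\mathrm dY_t=Hx_t\,\mathrm dt+\sigma\,\mathrm dV_t$. For a level $s>0$, put $M=s^2H^\top H/2\sigma^2$ and consider
$$\mathrm dw_t=\big(f(w_t)-s^2\beta\big)\mathrm dt+\frac{s^2}{\sigma^2}H^\top(\mathrm dY_t-Hw_t\,\mathrm dt)+s\sqrt{2\big(M-S(w_t)\big)}\;\mathrm dW_t.\tag{12}$$
Here $V$ and $W$ are independent Brownian motions. The coefficients are extended outside an explicit convex set as described in Appendix E.

Let $S_1=S-S(0)$. Choose $v>0$ such that $\|\sum_iS_1(e_i)^2\|\le v^2$ and $\|S_1(u)\|_{\rm HS}\le v|u|$ for all $u$.

**Theorem 3.6 (Time-uniform latents).** *Suppose that $f$ is of fluid type, that $M-S(x)\succeq2\kappa I$ on $\mathcal X$, and that $sv\le\kappa$. For every trajectory in $\mathcal X$, every initial point $w_0$ and every $t\ge0$,*
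$$\mathcal W_1\big(\mathrm{Law}(w_t),\mathcal N(x_t,s^2I)\big)\le\Delta_t:=e^{-\kappa t/4}\big(|w_0-x_0|+s\sqrt d\big)+Ce^{-\kappa^2/(4s^2v^2)}.\tag{13}$$
*Here $\mathcal W_1$ is the Wasserstein distance. The constant $C$ is bounded by a fixed polynomial in $d$, $s^{\pm1}$, $\kappa^{\pm1}$, $v^{\pm1}$, $\|M\|$, $\max_{\mathcal X}|x|$ and the size of the coefficients of $f$. Moreover, for every $\eta>0$, the law of $w_t+\sqrt\eta\,s\,\xi$ is within $\Delta_t/(2\sqrt\eta\,s)$ of $\mathcal N(x_t,(1+\eta)s^2I)$.*

Denoising this latent gives calibrated ensembles at all sufficiently late times, as in Theorem 3.3.

For $H=I$, no smallness of $\sigma$ is needed. If $S\preceq\lambda_*I$ on $\mathcal X$ with $\lambda_*\ge0$, every $s\ge\max(2\sigma\sqrt{\lambda_*},\,8\sigma^2v)$ is admissible with $\kappa=s^2/8\sigma^2$. The residual in (13) is then $C\exp(-s^2/(256\sigma^4v^2))$.

### 3.3. Complexity Analysis

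With dense linear algebra, one latent update costs $\mathcal O(\ell\bar d^{\,3})$ operations and $\mathcal O(\ell\bar d)$ evaluations of activations. This is the order of a dense EKF on the same circuit. The variable $V$ in (4) is drawn by rejection from $\phi$, with acceptance probability above $1/2$. Forming (9) costs $\mathcal O((L+1)^2\ell\bar d^{\,3})$.

Each member requires one pass of the generative sampler, followed by $L$ forecast steps in Theorem 3.4. Members can be generated in parallel, and only at the times when an ensemble is wanted.

### 3.4. Related Works

The use of a stationary prior started from an intermediate latent comes from DAISI (Andrae et al., 2026). DAWIS (Wikingsson et al., 2026) extends it to windows, and shows that its block smoother preserves the posterior under exact guidance. Morzfeld & Hodyss (2026) also argue for conditioning on windows of observations. Savary et al. (2026) correct a guided forecast with importance weights.

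The closest filtering guarantee is that of Chen et al. (2026). They prove convergence to a window posterior as the number of guided passes tends to infinity, and control older data under strong mixing. Their analysis assumes a prior over windows and exact conditional denoising for the given observation operator. Theorem 3.3 needs no guidance, and Theorem 3.4 needs one pass of linear guidance on a snapshot prior. See Mammadov et al. (2026) for linear posterior scores.

For chaotic systems, Paulin et al. (2019) obtain Gaussian approximations in total variation for a fixed system whose prior has a density. The strain condition in Theorem 3.6 is of the kind used to prove accuracy of nudging and 3DVar (Azouani et al., 2014; Law et al., 2016). Those works bound the size of the error, whereas we determine its law. Jorgensen & Marzouk (2025) characterize exact *affine* conditioning, which complements Proposition 3.2.

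Several tools are borrowed. Lou et al. (2025) showed that a scalar Gaussian observation can be converted into one of a nonlinear function of its mean, at a polylogarithmic cost in variance. Lemma A.1 is a variant of their result. Its proof uses imaginary noise, a device from measurement-error statistics (Stefanski & Cook, 1995). Gaussian splitting is standard (Leiner et al., 2025), as is spending part of the data on a preliminary estimate (Le Cam, 1986). Our contribution is to reduce the cost to a factor $1+\eta$ for high-dimensional circuits, which allows the conversion to be iterated through unstable dynamics.

Identity (11) is an intertwining in the spirit of Rogers & Pitman (1981). It resembles the second-order equation for the Husimi function of an anharmonic oscillator (Milburn, 1986). We are not aware of an earlier statement for fluid-type systems.

## 4. Examples

We check the hypotheses on standard DA models. We report no numerical experiments.

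### 4.1. Lorenz '96 and Lorenz '63 Systems

Let $f_i(x)=(x_{i+1}-x_{i-2})x_{i-1}-x_i+F$, with $d\ge6$ divisible by three. Let $H$ project onto the coordinates with $3\nmid i$, and suppose $4\|x\|_\infty\le\alpha$ on $\mathcal X$.

This field is of fluid type with $\beta=0$. We have $\|S_1(u)\|_{\rm HS}^2\le6|u|^2$, and $S_1(e_i)$ is supported on five consecutive indices. Hence $v=6$ is admissible for every $d$.

Moreover $S=-I+S_1$, with $\|S_1(x)\|\le\alpha$, and the unobserved block of $S_1$ vanishes. Put $\mu=\alpha+2\alpha^2$. For a vector $u$ with observed part $u_o$ and hidden part $u_h$,
$$u^\top(\mu H-S)u\ge|u|^2+(\mu-\alpha)|u_o|^2-2\alpha|u_o||u_h|\ge\tfrac12|u|^2.$$
Theorem 3.6 therefore applies with $\kappa=1/4$ and $s=\sigma\sqrt{2\mu}$, provided $s\le1/24$.

An Euler step of size $h\le\frac12(1+\alpha+\mu)^{-2}$ is a circuit of depth two. The gain $K_n^\circ=h\mu H$ gives $\|\Theta_n\|^2\le1-h/2$. Theorems 3.3 and 3.4 thus apply on any invariant set with $4\|x\|_\infty\le\alpha$, with $c_0$ independent of $d$.

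For Lorenz '63 with only the first coordinate observed, the unobserved block of $S$ is $-\mathrm{diag}(1,8/3)$. The same estimate verifies Theorem 3.6 for small $\sigma$, with $s=O(\sigma)$.

### 4.2. Surface Quasi-Geostrophic (SQG) Dynamics

A pseudo-spectral Runge–Kutta step consists of linear maps and pointwise products, so it is a circuit on bounded sets. The masking, averaging, squaring and arctangent observations of Andrae et al. (2026) are circuits as well. Advection conserves $\int\theta^2$, so Galerkin truncations of SQG are also of fluid type.

Here $\Lambda$ and $v$ may depend on the resolution. Assumption 2.2 holds whenever $\mathrm D\mathcal H$ has a uniformly bounded left inverse. For sparse networks it remains a hypothesis.

## 5. Conclusions

A stationary generative prior can serve as a Bayesian filter once its latent variable has the correct joint law with the truth. IRIS constructs such a latent by simulating noisy measurements of Taylor remainders, at a small cost in variance and with logarithmic dependence on dimension. For fluid-type equations, one SDE does the same globally and for all time.

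## 6. Limitations & Future Work

We do not sample from $\pi_n$ for the unperturbed, complete observation record. Theorem 3.3 conditions on a randomized summary of that record. Theorem 3.4 conditions on a summary and a perturbed window, whose length (8) limits to $O(\log(1/\sigma))$. The perturbation is generated by the algorithm and cannot be prescribed.

The general theorems require a known deterministic model, access to its circuit, an accurate initial datum, and an exponentially long but finite horizon. Their constants are conservative and grow exponentially with depth. Theorem 3.6 requires continuous observations, and its level $s$ is set by the worst-case strain. Model noise, black-box forecasts and a scalable implementation remain open.

## A. Simulating Remainders

We repeatedly use the scalar bound $\mathbb P(|\xi|>R)\le e^{-R^2/2}$, and the fact that Markov kernels do not increase total variation distance. The rule (4) returns zero if $\psi(w+\mathrm ir\xi)$ is undefined or $|\omega|>1/R$. Likewise, Rem returns zero if a required top-up is impossible.

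**Lemma A.1.** *Let $R\ge2$ and $u\in\mathbb R$. Let $\psi$ be holomorphic near the disc $|\zeta-u|\le Rr$, with $\psi(u)$ real and $|\psi|\le\tau/R$ on the disc. For $w\sim\mathcal N(u,r^2)$, the output of (4) is within $3e^{-R^2/2}$ of $\mathcal N(\psi(u),\tau^2)$.*

*Proof.* Rescale $\psi$ so that $\tau=1$, and put $\zeta=w+\mathrm ir\xi$. The event $E=\{|\zeta-u|\le Rr\}$ has probability $1-e^{-R^2/2}$. Given $E$, the law of $\zeta$ is invariant under rotations about $u$. Since $\phi$ is entire, the mean value property gives
$$\mathbb E\big[\phi(t-\psi(\zeta))\mid E\big]=\phi(t-\psi(u)),\qquad t\in\mathbb R.$$
Write $\psi(\zeta)=\alpha+\mathrm i\omega$ and take real parts. The target density is then the conditional mean of
$$k_\zeta(t)=e^{\omega^2/2}\,\phi(t-\alpha)\cos\big(\omega(t-\alpha)\big),\qquad\int k_\zeta(t)\,\mathrm dt=1.$$

On $E$ we have $|\omega|\le1/R$. Hence $k_\zeta$ is positive for $|t-\alpha|\le R$, and the output density $p_\zeta$ is its normalized restriction to that interval. The integral of $|k_\zeta|$ outside the interval is at most $e_0=e^{1/8}e^{-R^2/2}$. The normalizing constant therefore differs from one by at most $e_0$, and $\|p_\zeta-k_\zeta\|_{L^1}\le2e_0$.

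Averaging over $\zeta$ bounds the total variation error by $e_0+\mathbb P(E^c)\le3e^{-R^2/2}$. ∎

*Proof of Lemma 3.1.* Let $G_k$ consist of the first $k$ layers, with $G_0$ the identity. Write
$$u_k=W_k(G_{k-1}(x)),\qquad u_k^0=W_k(G_{k-1}(a)),\qquad\mathcal R_k=\mathcal R_{G_k}(x;a).$$
Define
$$r_*=\Lambda^{2\ell}\sqrt{\ell+2}\;r,\qquad\tau_*=2\Lambda R^3r_*^2,\qquad\tau_0=0,\qquad\tau_k^2=\tau_*^2+2\Lambda^4\tau_{k-1}^2.$$
Using $\Lambda\ge2$ and $\ell+2\le\Lambda^{2\ell}$, the hypothesis gives, for $k\le\ell$,
$$\tau_k\le(\sqrt2\Lambda^2)^\ell\tau_*\le\Lambda^{11\ell}R^3r^2\le\tau\le r,\qquad Rr_*<1/\Lambda.$$

By induction on $k$, we have $\|u_k-u_k^0\|_\infty\le\Lambda^{2k-1}Rr\le Rr_*$. The derivative bounds therefore hold between $u_k$ and $u_k^0$, and $\|\mathrm DG_k(a)\|\le\Lambda^{2k}$. Exchanging the diagonal factors of $\mathrm DG$ one at a time gives
$$\|\mathrm DG(a)-\mathrm DG(x)\|\le\ell\Lambda^{4\ell}Rr\le\Lambda^{5\ell}Rr.$$

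Define, coordinatewise, the known function $\psi_k(\zeta)=g_k(\zeta)-g_k(u_k^0)-g_k'(u_k^0)(\zeta-u_k^0)$. On the discs of radius $Rr_*$ about the coordinates of $u_k$, Taylor's theorem gives $|\psi_k|\le\frac\Lambda2(2Rr_*)^2=\tau_*/R$. We also have the exact identities
$$u_k=u_k^0+U_k\big(\mathrm DG_{k-1}(a)(x-a)+\mathcal R_{k-1}\big),\tag{14}$$
$$\mathcal R_k=\psi_k(u_k)+\mathrm{diag}\big(g_k'(u_k^0)\big)U_k\mathcal R_{k-1}.\tag{15}$$

The procedure splits $c$ evenly into $c_1,\dots,c_\ell$, and starts from $\mathcal R_0=0$. Suppose it holds an exact reading of $\mathcal R_{k-1}$ at level $\tau_{k-1}$, independent of $c_k,\dots,c_\ell$. It then does the following.

1. Split this reading evenly into $\rho^{(1)}$ and $\rho^{(2)}$.
2. Substitute $c_k$ for $x$ and $\rho^{(1)}$ for $\mathcal R_{k-1}$ in (14). The result is Gaussian with mean $u_k$ and known covariance at most $(\ell\Lambda^{4k-2}+2\Lambda^2)r^2I\preceq r_*^2I$. Top it up to level $r_*$, which makes its coordinates independent.
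3. Apply (4) to each coordinate. By Lemma A.1, the output is within $3\bar d\,e^{-R^2/2}$ of a reading of $\psi_k(u_k)$ at level $\tau_*$. It is independent of $\rho^{(2)}$.
4. Substitute this output and $\rho^{(2)}$ in (15), and top up to level $\tau_k$.

Up to the error in step 3, this is an exact reading of $\mathcal R_k$, independent of $c_{k+1},\dots,c_\ell$. The errors of the $\ell$ layers add. A final top-up to level $\tau$ completes the proof. ∎

## B. Proof of Theorem 3.3

Put $\delta_0=\ell\bar dN^2e^{-R^2/2}=\delta/15$. By (5), we can choose $c_0$, depending only on $\Lambda,\ell,\Gamma,\gamma$, so that (8) implies
$$\Lambda^{11\ell(L+1)}(L+1)R^3s_1^2\le\tau,\qquad(1+\Gamma)\Lambda^{5\ell}Rs_1\le\frac{1-\gamma}{2\Gamma}.\tag{16}$$
Note also that $\tau\le s_1$. Fix an orbit, and call the anchor $a_k$ *good* if $\|a_k-x_k\|_\infty\le Rs_1$.

**Step 1: good anchors never trigger the safeguard.** Suppose $a_0,\dots,a_{n-1}$ are good, and let $\tilde\Theta_k=\mathrm D\mathcal F(a_k)-K_k^\circ\,\mathrm D\mathcal H(a_k)$. Lemma 3.1 and (16) give $\|\tilde\Theta_k-\Theta_k\|\le\epsilon:=(1-\gamma)/2\Gamma$.

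Expand a product of $j$ consecutive factors $\tilde\Theta_k$ in the perturbations. A term with $i$ perturbations has at most $i+1$ unperturbed runs, so its norm is at most $\Gamma^{i+1}\gamma^{j-i}\epsilon^i$. The product therefore has norm at most
$$\Gamma(\gamma+\Gamma\epsilon)^j=\Gamma\gamma_1^j,\qquad\gamma_1=(1+\gamma)/2.$$

The bracket in (7) is monotone in $P_n$, and the Kalman gain minimizes it in the positive semidefinite order. By induction, $P_n\preceq P_n^\circ$, where $P_n^\circ$ solves (7) with the gains $K_k^\circ$. In that recursion, $P_0$ and each forcing term have norm at most $2\Gamma^2\sigma^2$. Also $(1+\eta)\gamma_1\le(2-\gamma_1)\gamma_1\le1$. Hence
$$\|P_n^\circ\|\le2\Gamma^4\sigma^2\sum_{j\ge0}\big((1+\eta)\gamma_1^2\big)^j\le\frac{2\Gamma^4\sigma^2}{1-\gamma_1}=s^2.$$

**Step 2: one cycle preserves the ideal law.** The matrix $P_n$ is a function of $a_{0:n-1}$. Let $\mathbb I_n$ be the law of $(a_{0:n-1},w_n)$ under which the anchors are independent readings of the $x_k$ at level $s_1$, and
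$$w_n\mid a_{0:n-1}\sim\mathcal N(x_n,P_n).$$
The algorithm starts in $\mathbb I_0$.

Run one cycle from $\mathbb I_n$. Given $a_{0:n-1}$, the vectors $w',a_n,c,c'$ are independent. The first has law $\mathcal N(x_n,(1+\eta)P_n)$, and the others are readings at level $s_1$. Some anchor among $a_{0:n}$ fails to be good with probability at most $(n+1)d\,e^{-R^2/2}$.

If all are good, Lemma 3.1 lets us replace the simulated remainders by
$$\rho_{\mathcal F}=\mathcal R_{\mathcal F}(x_n;a_n)+\tau\xi_1,\qquad\rho_{\mathcal H}=\mathcal R_{\mathcal H}(x_n;a_n)+\tau\xi_2,$$
at a cost of $6\ell\bar d\,e^{-R^2/2}$. The readings $c,c'$ are not used again. Substituting in (6), every nonlinear term cancels:
$$w_{n+1}-x_{n+1}=(A-KH)(w'-x_n)+\tau\xi_1+K(\sigma\nu_n-\tau\xi_2).$$
Given $a_{0:n}$, this is a centered Gaussian with covariance (7). By Step 1, that covariance is $P_{n+1}$. One cycle therefore maps $\mathbb I_n$ to within $((n+1)d+6\ell\bar d)e^{-R^2/2}$ of $\mathbb I_{n+1}$.

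**Step 3: conclusion.** Summing over cycles, the actual law at time $n<N$ is within $7\delta_0$ of $\mathbb I_n$. Under $\mathbb I_n$, topping up gives $\bar w_n\sim\mathcal N(x_n,s^2I)$. This proves the first claim, with error $7\delta_0\le\delta$.

Now let $x_0\sim\mathbb P_\infty$, so that $x_n\sim\mathbb P_\infty$. Under the ideal law, (3) is the conditional law of $x_n$ given $\bar w_n$. The truth and the members are then conditionally i.i.d. Drawing the members is a Markov kernel, so the error does not depend on $J$. ∎

## C. Proof of Theorem 3.4

Condition on the orbit. The latent $\bar w_m$ uses only $w_0$ and $y_{0:m-1}$, so it is independent of $\nu_{m:n}$. By Appendix B, we may take it to be an exact reading at a cost of $7\delta_0$. Then $w',a,c,c'$ and $\nu_{m:n}$ are independent, and $a$ fails to be good with probability at most $\delta_0$.

Since $\mathcal F(\mathcal X)\subset\mathcal X$, the block $\mathcal H\circ\mathcal F^k$ is a circuit of depth $(k+1)\ell$. By (16), Lemma 3.1 applies to it with $r=\sqrt{L+1}\,s_1$. For a good anchor, each of $\rho$ and $\rho'$ is thus within $3\delta_0$ of a reading of $\mathcal R_G(x_m;a)$ at level $\tau$.

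*Part (a).* Replacing both $\rho$ and $\rho'$ by exact readings gives $y'=y_{m:n}+\tau(\xi_2-\xi_1)$. This is the model $\mathbb Q$, and the total cost is $14\delta_0$.

*Part (c).* Replace only $\rho$, and call the resulting law $\mathbb I$. It is within $11\delta_0$ of the actual law. Under $\mathbb I$,
$$\tilde y=\mathrm DG(a)x_m+\sigma\nu_{m:n}-\tau\xi_1.$$
The density of $T$ given $x_m=x$ is therefore a constant multiple of the exponential in (10). Since $x_m\sim\mathbb P_\infty$, the measure $\mathbb P_\infty^T$ is the conditional law of $x_m$ given $T$. Applying $\mathcal F^L$ proves (c).

*Part (b).* We can write $y'=\tilde y+G(a)-\mathrm DG(a)a+\mathrm{Rem}(G,a,c')$. Hence $(w',y')$ is generated from $T$ and fresh randomness. Under $\mathbb I$, the triples $(\hat x_n^{(j)},w',y')$ and $(x_n,w',y')$ therefore have the same law.

Under $\mathbb I$, the reading $c'$ is independent of $(w',a,\tilde y)$ given $x_m$. Replacing $\rho'$ thus brings the second triple to its law under $\mathbb Q$, at a cost of $4\delta_0$. The total is $15\delta_0=\delta$.

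*Part (d).* Under $\mathbb I$, the given rule is Bayes optimal among all randomized rules based on $T$. These include every rule based on $(w',y')$. Passing from the actual law to $\mathbb I$ changes risks by at most $11\delta_0$. Passing from $\mathbb I$ to $\mathbb Q$ changes the risks of the latter rules by at most $4\delta_0$. ∎

## D. Proof of Proposition 3.2

Rescale so that $\sigma=1$, and put $q_y(x)=\exp(y\cdot\mathcal H(x)-|\mathcal H(x)|^2/2)$. For complex $\theta=(\theta_0,\dots,\theta_{n-1})$, define the complex measure
$$m_\theta(E)=\mathbb E\Big[\mathbf 1_E(x_n)\prod_{k<n}q_{\theta_k}(x_k)\Big].$$
Since $\mathcal H$ is bounded, the integral of any bounded function against $m_\theta$ is entire in $\theta$.

For $(y_{0:n-1},y_n)=(\theta,y)$, we have $\hat\pi_n=m_\theta/m_\theta(1)$ and $\pi_n=q_ym_\theta/m_\theta(q_y)$. The observations have a positive density. For almost every $y$, the hypothesis therefore gives
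$$m_\theta(q_y)\;m_\theta Q_y=m_\theta(1)\;q_ym_\theta$$
for almost every real $\theta$. Evaluated on any Borel set, both sides are entire, so the identity holds for all complex $\theta$.

Take total variation norms, using $\|m_\theta Q_y\|\le\|m_\theta\|$ and $\|q_ym_\theta\|\ge\inf_{\mathcal X}q_y\,\|m_\theta\|$. This gives
$$|m_\theta(1)|\,\inf_{\mathcal X}q_y\le|m_\theta(q_y)|,$$
which also holds when $m_\theta=0$. The ratio $m_\theta(1)/m_\theta(q_y)$ is thus bounded and holomorphic off a proper analytic set. By Riemann's extension theorem and Liouville's theorem, it is constant.

For real $\theta$, this ratio is the standard Gaussian density at $y$ divided by $p(y_n=y\mid y_{0:n-1}=\theta)$. Hence $y_n$ is independent of the past. ∎

## E. Latent Equations for Fluids

*Proof of Proposition 3.5.* With $e=z-x$, we have $f(x)=f(z)-\mathrm Df(z)e+B(e,e)$. Write $B(e,e)_i=\sum_{j,k}B_{ijk}e_je_k$. Since the Laplacian of $f$ is $2\beta$, Gaussian integration by parts gives
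$$\mathbb E\big[(\mathrm Df(z)e)\cdot\nabla\varphi\big]=s^2\,\mathbb E\big[2\beta\cdot\nabla\varphi+S:\nabla^2\varphi\big],$$
$$\mathbb E\big[B(e,e)\cdot\nabla\varphi\big]=s^2\beta\cdot\mathbb E\nabla\varphi+s^4\sum_{i,j,k}B_{ijk}\,\mathbb E\,\partial_{ijk}\varphi.$$
Energy conservation says that the full symmetrization of $B_{ijk}$ vanishes. The last sum is therefore zero, and (11) follows.

For the converse, move all derivatives onto the Gaussian density and divide by it. This shows that, for each fixed $z$, the function $x\mapsto f(x)\cdot(z-x)$ is a polynomial of degree at most two on $U$. Comparing $z=e_i$ with $z=0$ shows that $f_i$ is such a polynomial. The case $z=0$ then shows that $x\cdot f(x)$ has no cubic part. ∎

*Proof of Theorem 3.6.* **Step 1: the extension.** Let $\Pi$ be the Euclidean projection onto the compact convex set
$$\mathcal G=\Big\{z:\ M-S(z)\succeq\kappa I,\ \ |z|\le\max_{\mathcal X}|x|+s\sqrt d+\kappa/v\Big\}.$$
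Put $h(z)=f(z)-s^2\beta-2Mz$, and let $L_h$ be its Lipschitz constant on $\mathcal G$. With $\lambda=L_h^2/\kappa+\kappa/2$, define
$$\tilde h(z)=h(\Pi z)-\lambda(z-\Pi z),\qquad\Sigma(z)=s\sqrt{2(M-S(\Pi z))}.$$
The filter is
$$\mathrm dw=\tilde h(w)\,\mathrm dt+s^2\sigma^{-2}H^\top\mathrm dY+\Sigma(w)\,\mathrm dW.$$
Its coefficients are globally Lipschitz and agree with (12) on $\mathcal G$. Given the trajectory, its generator is
$$\tilde{\mathcal L}_t=(\tilde h+2Mx_t)\cdot\nabla+s^2(2M-S\circ\Pi):\nabla^2.$$

Write $\mu_t=\mathcal N(x_t,s^2I)$. For symmetric $d\times d$ matrices $A_i$, Tropp (2012, Theorem 4.1) gives
$$\mathbb P\Big(\Big\|\sum_i\xi_iA_i\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2\|\sum_iA_i^2\|}\Big).$$
Apply this with $A_i=sS_1(e_i)$ and $u=\kappa$. Together with $\mathbb P(|\xi|\ge\sqrt d+u)\le e^{-u^2/2}$, it yields
$$\mu_t(\mathcal G^c)\le(2d+1)\,e^{-\kappa^2/(2s^2v^2)}.\tag{17}$$

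**Step 2: contraction.** For $z,z'\in\mathbb R^d$, put $p=\Pi z-\Pi z'$ and $q=z-z'-p$. Since $\Pi$ projects onto a convex set, $p\cdot q\ge0$. On $\mathcal G$, the symmetric part of $\mathrm Dh$ is $S-2M\preceq-\kappa I$.

On matrices $\succeq\kappa I$, the square root is $1/(2\sqrt\kappa)$-Lipschitz in Hilbert–Schmidt norm. Hence $\|\Sigma(z)-\Sigma(z')\|_{\rm HS}^2\le s^2v^2|p|^2/2\kappa\le\kappa|p|^2/2$. Altogether,
$$\begin{aligned}2(z-z')\cdot\big(\tilde h(z)-\tilde h(z')\big)+\|\Sigma(z)-\Sigma(z')\|_{\rm HS}^2&\le-\tfrac32\kappa|p|^2+2L_h|p||q|-2\lambda|q|^2\\&\le-\kappa(|p|^2+|q|^2)\le-\tfrac\kappa2|z-z'|^2.\end{aligned}\tag{18}$$

Let $\varphi$ be smooth and 1-Lipschitz, with bounded derivatives, and put $\Phi_r(z)=\mathbb E[\varphi(w_t)\mid w_r=z]$. Synchronous coupling and (18) give $|\nabla\Phi_r|\le e^{-\kappa(t-r)/4}$.

**Step 3: the defect.** Consider the unmodified operator
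$$\mathcal L_r=(h+2Mx_r)\cdot\nabla+s^2(2M-S):\nabla^2,$$
which need not be elliptic. Its terms involving $M$ have mean zero under $\mu_r$, by Gaussian integration by parts. Identity (11) therefore gives $\frac{\mathrm d}{\mathrm dr}\mu_r(\psi)=\mu_r(\mathcal L_r\psi)$ for smooth $\psi$ with bounded derivatives.

Combining this with the backward equation $\partial_r\Phi_r=-\tilde{\mathcal L}_r\Phi_r$, and integrating by parts once, we get
$$\frac{\mathrm d}{\mathrm dr}\mu_r(\Phi_r)=\mu_r\big((\mathcal L_r-\tilde{\mathcal L}_r)\Phi_r\big)=\mu_r(\chi_r\cdot\nabla\Phi_r),\tag{19}$$
where
$$\chi_r(z)=h(z)-\tilde h(z)+s^2\,\mathrm{div}E(z)-E(z)(z-x_r),\qquad E(z)=S_1(z-\Pi z).$$
The field $\chi_r$ vanishes almost everywhere on $\mathcal G$. It is bounded by $C'(1+|z|^2)$, with $C'$ polynomial in the stated quantities. By Cauchy–Schwarz and (17), $\mu_r(|\chi_r|)\le C''e^{-\kappa^2/(4s^2v^2)}$, with $C''$ also polynomial.

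To justify the backward equation, first convolve $\tilde h$ and $\Sigma$ with a smooth, compactly supported mollifier. Then $\Phi_r$ is smooth with bounded derivatives, and (18) persists by Jensen's inequality. As the mollifier shrinks, the SDE solutions converge, and the corresponding fields $\chi_r$ converge almost everywhere under a common bound. The estimate obtained by integrating (19) therefore passes to the limit.

**Step 4: conclusion.** Integrating (19) gives
$$|\mu_t(\varphi)-\mu_0(\Phi_0)|\le4\kappa^{-1}C''e^{-\kappa^2/(4s^2v^2)}.$$
Also $|\mu_0(\Phi_0)-\Phi_0(w_0)|\le e^{-\kappa t/4}(|w_0-x_0|+s\sqrt d)$. Taking the supremum over $\varphi$ proves (13).

Finally, $\mathcal N(z,\eta s^2I)$ and $\mathcal N(z',\eta s^2I)$ are within $|z-z'|/(2\sqrt\eta\,s)$ of each other. Averaging over an optimal coupling gives the total variation bound. ∎
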